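# EDGEWORTH EXPANSIONS FOR THE STUDENTIZED SPATIAL MEDIAN AND THE LEVEL OF THE ASSOCIATED LOCATION TESTS

Claude

*Autonomous unpublished manuscript*

## Summary

The plug-in estimate of the covariance matrix of the spatial median in $\mathbb R^d$ averages reciprocal distances, which have heavy tails. This paper determines their effect on inference for fixed $d\ge2$, when the density is positive and infinitely differentiable near the median. No moments are assumed. The Studentized spatial median has an Edgeworth expansion, uniform over Borel sets, up to the order $n^{-(2d-3)/2}$ and no further. The next term has order $n^{1-d}\ln n$, is explicit, and never vanishes identically. Under directional symmetry the same holds for the affine-equivariant spatial median based on the Dümbgen matrix. The results are applied to the one-sample Wald test and to a multi-sample test with within-sample standardization and fixed sampling proportions. Their level error is $O(1/n)$ for $d\ge3$. For $d=2$ it is positive and of exact order $(\ln n)/n$ at every nominal level, and a correction without tuning constants reduces it to $O(1/n)$.

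*Key words:* affine-equivariant spatial median; Dümbgen matrix; Edgeworth expansion; level error; Studentization.

## 1. Introduction

The spatial median of $n$ points in $\mathbb R^d$ minimizes the total distance to these points. For $d\ge2$ it has an advantage over the univariate median: its asymptotic covariance matrix can be estimated by sample averages, with no bandwidth to choose. Wald tests and confidence ellipsoids are therefore immediately available.

One of these averages, however, behaves badly. Let us illustrate this by a heuristic calculation. An observation at distance $r$ from the median changes the estimate by an amount of order $1/(nr)$. The expected number of observations at distances between $r$ and $r+\mathrm dr$ is proportional to $nr^{d-1}\mathrm dr$. The $d$th powers of these changes thus add up to about $n^{1-d}\int_{1/n}^1\mathrm dr/r=n^{1-d}\ln n$. In the plane this exceeds the level error $O(1/n)$ of a regular Wald test.

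Rublík & Somorčík (2011) studied the spatial median computed in a norm given by an estimated scatter matrix, in particular by the matrix of Dümbgen (1998). They proved its asymptotic normality and the consistency of the plug-in covariance estimate, for which they needed extra assumptions when $d=2$. In their simulations the resulting tests tended to reject too often. This raises the question of how accurate inference based on the Studentized spatial median is.

In this paper we answer it for densities that are positive and smooth near the median, assuming also directional symmetry when the norm is estimated. We prove an expansion in powers of $n^{-1/2}$, followed by an explicit term of order $n^{1-d}\ln n$, with remainder $O(n^{1-d})$ in total variation. Each additional dimension thus gives two more terms of the classical expansion. The logarithmic term is absent when the true covariance matrix is used.

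First-order theory for the spatial median is given by Brown (1983), Bai *et al.* (1990) and Möttönen, Nordhausen & Oja (2010); see also the review in Möttönen *et al.* (2023). Chaudhuri (1992) and Koltchinskii (1994) obtain Bahadur-type representations. Bose & Chaudhuri (1993) and Bose (1995) study the estimation of the covariance matrix. To our knowledge, no Edgeworth expansion has been established for the Studentized spatial median. The theory of Bhattacharya & Ghosh (1978) does not apply, because the estimating function is discontinuous and its derivative has no moment of order $d$. For univariate quantiles, expansions are due to Reiss (1976) and, after Studentization, to Hall & Sheather (1988). There the two-sided level error depends on a bandwidth and has order $n^{-2/3}$ for the usual optimal choice.

Our proof starts from a Kac–Rice type formula, of the kind used for densities of M-estimators by Skovgaard (1990) and Almudevar, Field & Robinson (2000). We combine it with a deformation of the sample that carries the observations near the median along with the median. This turns the singular estimating equation into a smooth one. Averaging over a second deformation replaces Cramér's condition, in the spirit of the stratification method of Davydov, Lifshits & Smorodina (1998). Only expectations of smooth functions remain to be expanded, as in Götze & Hipp (1978).

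The expansion is stated in Section 2 and applied to tests in Section 3. Section 4 evaluates the constants in an example, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. Expansions for the Studentized spatial median

Fix $d\ge2$ and $q\ge1$. Let $X_{a1},\dots,X_{an_a}$, $a=1,\dots,q$, be independent random samples with densities $f(x-\mu_a)$ on $\mathbb R^d$. The total size $n$ tends to infinity with $n_a=p_an$, where the proportions $p_a>0$ are fixed. By $X$ we denote a random vector with density $f$.

For a positive-definite matrix $V$ put $\|x\|_V:=(x^\top Vx)^{1/2}$. The gradient and the Hessian of this norm are
$$
\psi(x,V):=\frac{Vx}{\|x\|_V},\qquad P(x,V):=\frac{V-\psi(x,V)\psi(x,V)^\top}{\|x\|_V}.
$$
Both are set to zero at $x=0$. For $x\ne0$ the matrix $P(x,V)$ has rank $d-1$.

**Assumption 1.** The density $f$ is positive and infinitely differentiable in a neighbourhood of $0$.

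**Assumption 2.** One of the following holds.

(a) $W_n=W$ is a fixed positive-definite matrix, and $\mathrm E\psi(X,W)=0$.

(b) $X/\|X\|$ and $-X/\|X\|$ have the same distribution, and $W_n$ is the positive-definite solution of
$$
\sum_{a=1}^q\frac{p_a}{n_a(n_a-1)}\sum_{i\ne j}\frac{(X_{ai}-X_{aj})(X_{ai}-X_{aj})^\top}{\|X_{ai}-X_{aj}\|_{W_n}^2}=\frac1dW_n^{-1},\qquad \operatorname{tr}W_n^{-1}=d. \tag{1}
$$
The matrix $W$ solves the population version of (1).

Case (a) with $W=I_d$ is the classical spatial median, and requires no symmetry. In case (b), $W_n^{-1}$ is the Dümbgen matrix of the within-sample differences. By Dümbgen (1998, theorem 2.1), such an equation has a unique solution if the law of the differences has no atom at $0$ and gives mass less than $j/d$ to every subspace of dimension $j$, $0<j<d$. This holds for the population, and almost surely for large samples.

Define
$$
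\hat\theta_a:=\arg\min_\theta\sum_{i=1}^{n_a}\|X_{ai}-\theta\|_{W_n}.
$$
Let $\psi_{ai}$ and $P_{ai}$ be the values of $\psi$ and $P$ at $(X_{ai}-\hat\theta_a,W_n)$, and put
$$
\hat D:=\frac1n\sum_{a,i}P_{ai},\qquad \hat C:=\frac1n\sum_{a,i}\psi_{ai}\psi_{ai}^\top,\qquad \hat B:=\hat D^{-1}\hat C\hat D^{-1},\qquad \hat R:=\frac1{n^2}\sum_{a,i}P_{ai}\otimes P_{ai}.
$$
For $q=1$, $\hat\theta_1$ and $\hat B$ are the estimates of Rublík & Somorčík (2011). The array $\hat R$ is needed only for the correction in Section 3. The population matrices are
$$
D:=\mathrm EP(X,W),\qquad C:=\mathrm E\psi(X,W)\psi(X,W)^\top,\qquad B:=D^{-1}CD^{-1}.
$$

We treat all smooth standardizations at once. Let $H$ be a measurable $d\times d$ matrix function that is infinitely differentiable near $(D,C,0)$ and nonsingular at that point. Put
$$
Z_n:=\Big(n_a^{1/2}H(\hat D,\hat C,\hat R)(\hat\theta_a-\mu_a)\Big)_{a=1}^q\in\mathbb R^{qd}.
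$$
For a unit vector $e$ and a small number $\lambda$ let
$$
P_e:=P(e,W),\qquad H_{\lambda,e}:=H(D+\lambda P_e,\;C,\;\lambda^2P_e\otimes P_e).
$$
Let $\varphi_{\lambda,e}$ be the joint density of $q$ independent $\mathrm N_d(0,H_{\lambda,e}BH_{\lambda,e}^\top)$ vectors, and let $\varphi$ be this density for $\lambda=0$. Finally, define
$$
L(z):=f(0)\int_{\|e\|=1}[\lambda^d]\Big\{\sum_{a=1}^qp_a\det\Big(I_d+\frac{\lambda}{p_a}D^{-1}P_e\Big)\varphi_{\lambda,e}(z)\Big\}\,\mathrm de. \tag{2}
$$
Here $[\lambda^d]$ extracts the Taylor coefficient of $\lambda^d$, and $\mathrm de$ is the unnormalized surface measure. Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2 there are polynomials $\pi_1,\dots,\pi_{2d-3}$, with $\pi_j(-z)=(-1)^j\pi_j(z)$, such that uniformly over Borel sets $A\subset\mathbb R^{qd}$*
$$
\Pr(Z_n\in A)=\int_A\Big(1+\sum_{j=1}^{2d-3}\frac{\pi_j(z)}{n^{j/2}}\Big)\varphi(z)\,\mathrm dz+\frac{\ln n}{n^{d-1}}\int_AL(z)\,\mathrm dz+O(n^{1-d}). \tag{3}
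$$

The next theorem shows that the logarithmic term is caused by Studentization, whichever smooth square root of $\hat B^{-1}$ is used.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

(I) *If $H$ is constant, then $L\equiv0$.*

(II) *If $H$ is a square root of the inverse plug-in estimate, that is, $H^\top H=\hat D\hat C^{-1}\hat D$ identically, then $\varphi$ is the standard normal density and $L\not\equiv0$. Hence no expansion in powers of $n^{-1/2}$ approximates the law of $Z_n$ with error $O(n^{1-d})$.*

## 3. The level of the location tests

For $q=1$ we test that $\mu_1$ equals a given vector $\mu_0$. For $q\ge2$ we test that $\mu_1=\dots=\mu_q$. The respective statistics are
$$
T_n:=n(\hat\theta_1-\mu_0)^\top\hat B^{-1}(\hat\theta_1-\mu_0),\qquad T_n:=\sum_{a=1}^qn_a(\hat\theta_a-\bar\theta)^\top\hat B^{-1}(\hat\theta_a-\bar\theta),
$$
where $\bar\theta:=\sum_ap_a\hat\theta_a$. The second has the form of the statistic $A_1$ of Rublík & Somorčík (2011). It differs in that $W_n$ and $\hat B$ are computed within samples, as in the Lawley–Hotelling statistic, whereas $A_1$ uses the pooled sample.

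Put $\nu:=\max(1,q-1)$, let $g$ be the $\chi^2_{\nu d}$ density, and define
$$
\kappa_1:=f(0)\int_{\|e\|=1}\{\operatorname{tr}(D^{-1}P_e)\}^2\mathrm de,\qquad \kappa_2:=f(0)\int_{\|e\|=1}\operatorname{tr}(C^{-1}P_eBP_e)\,\mathrm de.
$$
Both constants are positive.

**Theorem 3.** *Suppose that Assumptions 1 and 2 and the null hypothesis hold.*

(I) *There are bounded functions $c_1,\dots,c_{d-2}$ and $b$ such that, uniformly in $x>0$,*
$$
\Pr(T_n>x)=\Pr(\chi^2_{\nu d}>x)+\sum_{j=1}^{d-2}\frac{c_j(x)}{n^j}+b(x)\frac{\ln n}{n^{d-1}}+O(n^{1-d}).
$$
*If $d$ is even, or if $W^{1/2}X$ is spherically symmetric, then $b(x)>0$ for all large $x$.*

(II) *If $d=2$, the sum is empty and, for every $x>0$,*
$$
b(x)=\frac{xg(x)}4\Big\{(x+4q-2\nu-2)\kappa_1+\frac{x\kappa_2}{\nu+1}\Big\}>0. \tag{4}
$$

Thus in the plane both tests are liberal for all large $n$, at every nominal level and for every distribution satisfying the assumptions. Although (4) involves $f(0)$, the logarithmic term can be removed without estimating a density. Put
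$$
\hat\rho(x):=\frac1{4n^2}\sum_{a,i}\Big[(x+4q-2\nu-2)\{\operatorname{tr}(\hat D^{-1}P_{ai})\}^2+\frac{x}{\nu+1}\operatorname{tr}(\hat C^{-1}P_{ai}\hat BP_{ai})\Big].
$$

**Theorem 4.** *Let $d=2$, and suppose that Assumptions 1 and 2 and the null hypothesis hold. If $x_\alpha$ is the upper $\alpha$ quantile of $\chi^2_{2\nu}$, $0<\alpha<1$, then*
$$
\Pr\big(T_n>x_\alpha\{1+\hat\rho(x_\alpha)\}\big)=\alpha+O(1/n).
$$

In case (b) the corrected test is affine-invariant. The corresponding confidence regions remain ellipsoids, because $\hat\rho$ does not depend on the hypothesized locations.

## 4. An example

Let $d=2$, let $X$ be spherically symmetric and let $W=I_2$. Then $C=I_2/2$ and $D=(\mathrm E\|X\|^{-1})I_2/2$, so that
$$
\kappa_1=\kappa_2=\frac{8\pi f(0)}{(\mathrm E\|X\|^{-1})^2}.
$$
In case (b) the same value applies to all elliptical deformations of $X$. Table 1 evaluates (4) at the nominal level of 5%.

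**Table 1.** *The coefficient $b(x_{0.05})$ of $(\ln n)/n$ in the level.*

| Distribution | $\kappa_1=\kappa_2$ | $q=1$ | $q=2$ | $q=3$ |
|---|---|---|---|---|
| Normal | $8/\pi$ | 0.86 | 1.24 | 2.33 |
| Spherical Cauchy | $4$ | 1.35 | 1.95 | 3.65 |

For three Cauchy samples with $n=900$, the logarithmic term is about $0.028$. This is the value of the leading term only. Since $\ln n$ grows slowly, the $O(1/n)$ remainder may be comparable at such sample sizes.

## 5. Discussion

For the Studentized spatial median, the dimension plays the role that the number of moments plays for the mean: it determines the length of the Edgeworth expansion. Estimating the norm by the Dümbgen matrix may change the polynomials $\pi_j$. It changes neither the length of the expansion nor the logarithmic term.

Two restrictions should be noted. First, we have not treated statistics standardized from the pooled sample. There an observation can be close to two different medians, and our deformation can follow only one of them. Second, we have not determined the sign of $c_1$ for $d\ge3$. Theorem 3 therefore does not by itself account for the trivariate simulations of Rublík & Somorčík (2011).

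## Appendix: The proofs

We take $\mu_a=0$, write $\varepsilon:=n^{-1/2}$, and suppose that $n$ is large. The symbol $\operatorname{ave}_a$ denotes an average over the $a$th sample, or over its pairs $i\ne j$ for a kernel with two arguments. The $\mathrm N_d(0,\Sigma)$ density is $\phi_\Sigma$.

In case (b), let $v$ be local coordinates on $\{V:\operatorname{tr}V^{-1}=d\}$, with $v=0$ at $W$ and $v=\hat v$ at $W_n$. We write $\psi(x,v)$ and $P(x,v)$. Let $k(y,v)$ be the gradient in $v$ of $\ln(y^\top Vy)-d^{-1}\ln\det V$. This function is invariant under rescaling of $V$, so (1) is equivalent to
$$
\sum_ap_a\operatorname{ave}_ak(X_i-X_j,\hat v)=0.
$$
The matrix $\mathrm E\,\partial_vk(X_1-X_2,0)$ is positive-definite. Indeed, along $V=W^{1/2}\exp(sG)W^{1/2}$ with $G$ symmetric, the expected second derivative is $\mathrm E\{\|Ge\|^2-(e^\top Ge)^2\}$, where $e$ is the direction of $W^{1/2}(X_1-X_2)$. This is positive unless $G$ is a multiple of $I_d$.

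In case (a), $v$ and $k$ are omitted throughout. In both cases $\mathrm E\psi(X,v)=0$ for all $v$.

### Proof of Theorem 1

We need three lemmas.

**Lemma 1.** *There is a constant $K_0$ such that, for every $K>0$, with probability $1-O(n^{1-d})$,*
$$
\|\hat\theta\|+\|\hat v\|\le K_0\varepsilon\sqrt{\ln n},\qquad \min_{a,i}\|X_{ai}-\hat\theta_a\|>2K/n .
$$

*Proof.* By Hoeffding (1963), any finite collection of means and U-statistics with bounded kernels lies within $O(\varepsilon\sqrt{\ln n})$ of its expectation, outside an event of probability $O(n^{-d})$. We work outside such an event.

All $v$-derivatives of $k$ are bounded, so the inverse function theorem gives $\hat v=O(\varepsilon\sqrt{\ln n})$. Deleting an observation changes the equation for $\hat v$, and hence its root, by $O(1/n)$.

The observations in a fixed annulus make the convex function $\theta\mapsto\operatorname{ave}_a\|X-\theta\|_{W_n}$ strongly convex on a fixed ball around $0$, with a fixed modulus. Its gradient at $0$ is $O(\varepsilon\sqrt{\ln n})$. This gives the first inequality.

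Now delete $X_{ai}$ and recompute $W_n$. Since $\psi$ and $\partial_v\psi$ are bounded, the objective changes by a function with Lipschitz constant $O(1/n)$. The new minimizer $\hat\theta_a^{(i)}$ is thus within $O(1/n)$ of $\hat\theta_a$. Therefore $\|X_{ai}-\hat\theta_a\|\le2K/n$ implies that $\hat\theta_a^{(i)}$ is near $0$ and that $X_{ai}$ is within $O(1/n)$ of it. By independence and the local boundedness of $f$, this has probability $O(n^{-d})$. Sum over $a$ and $i$. □

We use three kinds of statistics, each computed from one of the samples.

- A *linear statistic* is $\sqrt n\operatorname{ave}_ah(X)$, with $h$ bounded and centred.
- A *quadratic statistic* is $n\operatorname{ave}_ah(X_i,X_j)$, with $h$ bounded and symmetric, and $\mathrm Eh(x,X)\equiv0$.
- A *singular statistic of weight* $m\ge1$ is $n^{-m}\sum_ih_n(X_{ai})$, where $|h_n(x)|\le\text{const}\cdot\min(n,1+1/\|x\|)^m$. For $\|x\|>K/n$, $h_n(x)$ must equal a function $h(x)$ not depending on $n$. If $m=1$ we also require $\mathrm Eh(X)=0$.

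**Lemma 2.** *Let $S$ be a vector of linear statistics and $\xi$ a centred normal vector with the same covariance matrix. Let $M$ be a product of quadratic and singular statistics, the latter having total weight $m\ge0$. For each $c>0$ there are polynomials $\chi_n$ of bounded degree such that*
$$
\mathrm E\{F(S)M\}=\mathrm E\{(\chi_n(\partial)F)(\xi)\}+O(n^{-d}),
$$
*uniformly over smooth $F$ satisfying $|\partial^\beta F(s)|\le c_\beta n^c\exp(c\|s\|\sqrt{\ln n})$ for all $\beta$, with given constants $c_\beta$. Coefficientwise,*
$$
\chi_n=\sum_{j=m}^{2d-3}\varepsilon^j\chi^{(j)}+\chi_n^*+O(n^{1-d}),
$$
*with the following properties.*

(I) *$\chi^{(j)}$ does not depend on $n$ and has the parity of $j$. If $M=1$, then $\chi^{(0)}=1$.*

(II) *$\chi_n^*=O(n^{1-d}\ln n)$. It is zero unless $m=d$ and all singular factors come from one sample, say the $a$th. If in that case $M$ has no quadratic factors, $\chi_n^*$ is the constant $n_an^{-d}\,\mathrm E\prod h_n(X)$, the product running over the kernels of the factors.*

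*Proof.* First take $F(s)=\exp(\mathrm iy^\top s)$. Multiply out $M$ and group the terms by their pattern of coinciding indices. For an index $j$ in a given pattern, let $m_j$ be the total weight of its singular kernels and $l_j$ the number of quadratic kernels containing it. The contribution of this observation to $S$ is $O(\varepsilon)$. Expand the corresponding factor of $F(S)$ by Taylor's formula, and let $r_j$ denote the power chosen.

The characteristic function of the sum over the remaining observations has the usual cumulant expansion. It is $\mathrm E\exp(\mathrm iy^\top\xi)$ times a series in $\varepsilon$ whose $j$th coefficient is a polynomial in $\mathrm iy$ of parity $j$. For any $c'$, stopping all series sufficiently late leaves an error $O(n^{-c'}(1+\|y\|)^{c''})$ for some $c''$. For $\|y\|>n^{1/10}$ this bound is trivial once $c''$ is large. The retained terms define $\chi_n(\mathrm iy)$.

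Put $b_j:=m_j+(l_j+r_j)/2$. Counting indices shows that a term carries the factor $\prod_jn^{1-b_j}$, up to a power series in $1/n$. If some $b_j=1/2$, the term vanishes by degeneracy. We may thus assume that all $b_j\ge1$. The expectation in the term is bounded by a multiple of $\prod_jI_n(m_j)$, where
$$
I_n(m):=\mathrm E\min(n,1+1/\|X\|)^m=
\begin{cases}O(1),&m<d,\\ O(\ln n),&m=d,\\ O(n^{m-d}),&m>d.\end{cases}
$$
In particular, every factor $n^{1-b_j}I_n(m_j)$ is bounded. There are three cases.

If some $m_j>d$, the term is $O(n^{1-d})$.

If all $m_j<d$, replacing the kernels $h_n$ by $h$ at index $j$ costs $O(n^{1-m_j}n^{m_j-d})=O(n^{1-d})$. After this replacement, an index with $m_j=b_j=1$ makes the term vanish. Every other index has $b_j-1\ge m_j/2$, so only powers $\varepsilon^j$ with $j\ge m$ occur. Since $\sum_jl_j$ is even, the power of $\varepsilon$ and the degree in $y$ have the same parity. This proves (I).

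Finally, suppose that some $m_j=d$. The term is $O(n^{1-d}\ln n)$. It is $O(n^{1-d})$ if $b_j>d$, or if another index has $b_i>1$. The same is true if another index has $m_i=b_i=1$, since this produces a factor $\mathrm Eh_n(X)=O(n^{1-d})$. In the terms that remain, all singular kernels have the index $j$, and only the leading term of the cumulant expansion matters. This proves (II).

For general $F$, multiply it by a smooth cutoff at a large multiple of $\sqrt{\ln n}$. Both $S$ and $\xi$ are sub-Gaussian and $|M|$ is bounded by a power of $n$, so each side changes by $O(n^{-d})$. The Fourier transform of the truncated function, integrated in absolute value against $(1+\|y\|)^{c''}$, is $O(n^{c_0})$ with $c_0$ independent of $c''$. Take $c'=c_0+d$ and apply Fourier inversion. □

We now introduce the deformation. Fix $\delta>0$ such that $f$ is positive and smooth on $\|x\|\le3\delta$. Choose smooth non-negative functions $\omega_0,\omega_1$ supported in $\|x\|\le2\delta$, with $\omega_0=1$ and $\omega_1=0$ on $\|x\|\le\delta$, and $\omega_1\not\equiv0$. For small $\theta,u\in\mathbb R^d$ put
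$$
\Phi_{\theta,u}(x):=x+\omega_0(x)\theta+\omega_1(x)u,\qquad r_{\theta,u}(x):=\Phi_{\theta,u}(x)-\theta .
$$
Then $\Phi_{\theta,u}$ is a diffeomorphism, and
$$
r_{\theta,u}(x)=x\ \text{ for }\|x\|\le\delta,\qquad \|r_{\theta,u}(x)\|\ge\|x\|/2\ \text{ for all }x. \tag{5}
$$
The vector $\Phi_{\theta,u}^{-1}(X)$ has density $f(x)\exp\ell(x,\theta,u)$, where $\ell$ is smooth and vanishes for $\|x\|\ge2\delta$ and for $(\theta,u)=0$. Let $\dot\ell$ and $\ddot\ell$ be its first two derivatives in $(\theta,u)$ at $0$. Differentiating $\mathrm E\exp\ell=1$ gives $\mathrm E\dot\ell=0$ and $\mathcal I:=\mathrm E\dot\ell\dot\ell^\top=-\mathrm E\ddot\ell$.

Put $J_0:=\mathrm E\{(1-\omega_0(X))P(X,W)\}$ and $J_1:=\mathrm E\{\omega_1(X)P(X,W)\}$. The matrix $J_1$ is positive-definite. Differentiating the identity $\mathrm E\{\psi(r_{\theta,u}(X),W)\exp\ell\}=\mathrm E\psi(X-\theta,W)$ gives
$$
-J_0t+J_1u+\mathrm E(\psi\dot\ell^\top)\binom tu=-Dt\qquad\text{for all }t,u\in\mathbb R^d. \tag{6}
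$$
On the right we used $\mathrm E\|X\|^{-1}<\infty$ and dominated convergence.

Suppose that $S$ includes the blocks $S_a^\psi:=\sqrt n\operatorname{ave}_a\psi(X,W)$ and $S_a^\ell:=\sqrt n\operatorname{ave}_a\dot\ell(X)$. For $t\in\mathbb R^{qd}$ and a value $s$ of $S$, define
$$
u_a^0:=J_1^{-1}(J_0t_a-s_a^\psi),\qquad \tau_a:=\binom{t_a}{u_a^0},\qquad \Lambda^0:=\sum_ap_a\Big(\tau_a^\top s_a^\ell-\tfrac12\tau_a^\top\mathcal I\tau_a\Big).
$$
Call a function of $(t,s)$ *elementary* if it is a finite sum of terms $\pi(t,s)w_*(u^0)\exp\Lambda^0$, where $\pi$ is a polynomial and $w_*$ is smooth with compact support. Derivatives of elementary functions are elementary.

**Lemma 3.** *If $F$ is elementary, then $\mathrm EF(t,\xi)$ equals $\prod_a\phi_{C/p_a}(Dt_a)$ times a polynomial in $t$. For $F=w_*(u^0)\exp\Lambda^0$ this polynomial is the constant $(\det J_1)^q\int w_*$.*

*Proof.* Condition on $u^0=u$, that is, on $\xi_a^\psi=J_0t_a-J_1u_a$. This substitution has Jacobian $(\det J_1)^q$. For fixed $\tau$, multiplication of the law of $\xi$ by $\exp\Lambda^0$ shifts its mean linearly in $\tau$. The mean of $\xi_a^\psi$ becomes $\mathrm E(\psi\dot\ell^\top)\tau_a$. By (6), the shifted density of $\xi^\psi$ at the conditioning value is $\prod_a\phi_{C/p_a}(Dt_a)$, whatever $u$ is. The conditional expectation of $\pi$ under the shifted law is a polynomial in $(t,u)$. Integrate against $w_*(u)$. □

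**Main part of the proof of Theorem 1.** We use constants $K_1,K_2,N,\eta,K$, chosen in this order. Of these, $\eta$ is small and the others are large. Let $\mathcal B_n:=\{z:\|z\|\le K_1\sqrt{\ln n}\}$.

*Step 1: a smooth system of equations.* Write $\gamma=(\theta,u,v)$, now with $\theta,u\in\mathbb R^{qd}$. For a configuration $x=(x_{ai})$, use the parameters $(\theta_a,u_a)$ in $\Phi$, $r$ and $\ell$ on the $a$th sample, and define
$$
\Psi_a:=\operatorname{ave}_a\psi(r(x),v),\quad \bar C_a:=\operatorname{ave}_a(\psi\psi^\top)(r(x),v),\quad \Lambda_a:=\operatorname{ave}_a\ell(x),\quad \bar k_a:=\operatorname{ave}_ak(\Phi(x_i)-\Phi(x_j),v),
$$
$$
\bar D_a:=\operatorname{ave}_aP(r(x),v)\mathbf 1\{\|x\|>K/n\},\qquad \bar R_a:=n^{-2}\sum_i(P\otimes P)(r(x_{ai}),v)\mathbf 1\{\|x_{ai}\|>K/n\}.
$$
Let $\bar C,\Lambda,\bar k,\bar D$ be the corresponding sums with weights $p_a$, and let $\bar R:=\sum_a\bar R_a$.

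All $\gamma$-derivatives of the first four kernels are bounded. For $\psi$ this follows from (5). For $k$, which is homogeneous of degree zero, divide the argument by $\|x_i-x_j\|$: the quotient is bounded away from zero and has bounded derivatives. By (5), the $\gamma$-derivatives of the last two kernels are $O(\|x\|^{-1})$ and $O(\|x\|^{-2})$.

Let $Y$ collect the derivatives of order at most $N$ at $\gamma=0$ of the first four averages, centred at their expectations under $f$. We omit $\Lambda_a(0)=0$. The Hoeffding decomposition gives
$$
Y=\varepsilon S+\varepsilon^2Q,
$$
where $S$ consists of linear and $Q$ of quadratic statistics. Let $\Delta$ collect the same derivatives of $\bar D_a$, centred at the expectations of the untruncated kernels, and those of $\bar R_a$, uncentred. These are singular statistics of weights 1 and 2. The number $\Delta_*$ of points with $\|x_{ai}\|\le K/n$ is a sum of singular statistics of weight $2d$. Define
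$$
\Omega:=\{\|S^\ell\|\le K_2\sqrt{\ln n},\ \|Y\|\le n^{-2/5},\ \|\Delta\|\le\eta\}.
$$

For independent observations from $f$ and any prescribed $c$, we have
$$
\Pr(\Omega^{\mathrm c})=O(n^{-c}), \tag{7}
$$
even with the three bounds halved, provided that $K_2$ and $K$ are large. For $S^\ell$ and $Y$ this is Hoeffding's inequality, and $K_2$ depends only on $c$. Each coordinate of $\Delta$ has mean $o(1)$, variance $\sigma^2=O((\ln n)/n)$, and independent centred summands bounded by $h=\text{const}/K$. The inequality of Bennett (1962) bounds the probability of a deviation $y$ by $2\{\mathrm e\sigma^2/(hy)\}^{y/h}$, which is $O(n^{-c})$ for large $K$.

For $x\in\Omega$ and $z\in\mathcal B_n$ consider the system
$$
\bar k(\gamma)=0,\qquad \Psi_a(\gamma)=0,\qquad p_a^{1/2}H(\bar D(\gamma),\bar C(\gamma),\bar R(\gamma))\theta_a=\varepsilon z_a\quad(a=1,\dots,q). \tag{8}
$$
Replacing the averages by their Taylor polynomials of degree $N$ changes (8) by $O(n^{1-N/3})$ in the $C^1$ norm on $\|\gamma\|\le n^{-1/3}$. The resulting system is a fixed smooth system in $\gamma$ and $(\varepsilon z,Y,\Delta)$. When $(\varepsilon z,Y)=0$ it has the solution $\gamma=0$.

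Put $H_\Delta:=H(\bar D(0),C,\bar R(0))$. At this solution, the differentials of the last two groups of equations are $-J_0\mathrm d\theta_a+J_1\mathrm du_a$ and $p_a^{1/2}H_\Delta\mathrm d\theta_a$; here we used $\mathrm E\partial_v\psi=0$. The first equation is nonsingular in $v$. Hence the whole differential is nonsingular, and for small $\eta$ the polynomial version has a smooth solution $\Gamma(\varepsilon z,Y,\Delta)$ with $\Gamma(0,0,\Delta)=0$. It follows that (8) itself has exactly one solution in $\|\gamma\|\le n^{-1/3}$, and that it lies within $O(n^{1-N/3})$ of $\Gamma$.

*Step 2: deforming the data.* Let $w$ be a smooth even probability density supported in the unit ball of $\mathbb R^{qd}$. Draw $u$, independently of the data, so that $u/\varepsilon$ has density $w$. Put
$$
x_{ai}:=\Phi_{\hat\theta_a,u_a}^{-1}(X_{ai}),\qquad \hat\gamma:=(\hat\theta,u,\hat v).
$$
Let $\mathcal F$ be the event that $\|\hat\gamma\|\le n^{-1/3}$, $x\in\Omega$ and $\Delta_*(x)=0$. We claim that
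$$
\Pr(\mathcal F,\ Z_n\in\mathcal B_n)=1-O(n^{1-d}). \tag{9}
$$

Condition on $u$, and fix $\theta$ with $\|\theta\|\le2K_0\varepsilon\sqrt{\ln n}$. Since $\mathrm E\exp(2\ell)=1+O(\|\theta\|^2+\|u\|^2)$, the likelihood ratio of the deformed sample $\Phi_{\theta,u}^{-1}(X)$ has second moment bounded by a fixed power of $n$. Apply the Cauchy–Schwarz inequality, (7) and a union bound. With probability $1-O(n^{-d})$, the deformed sample satisfies the halved bounds of $\Omega$ for all such $\theta$ in a grid of mesh $n^{-4}$.

On the event of Lemma 1, (5) gives $\|x_{ai}\|>2K/n$ for all $a,i$. Move $\hat\theta$ to the nearest grid point. Each $x_{ai}$ moves by $O(n^{-4})$, and none crosses the truncation radius. The kernels of one argument have gradients $O(n)$, except for those of $\bar D_a$ and $\bar R_a$, whose gradients are $O(n^2)$ and $O(n^3)$. The pair kernels have bounded derivatives in the deformation parameters, by the argument in Step 1. Thus $S^\ell$, $Y$ and $\Delta$ change by $O(n^{-2})$, and $x\in\Omega$. For small $\eta$ we then have $\|H(\hat D,\hat C,\hat R)\|\le2\|H(D,C,0)\|$, so $Z_n\in\mathcal B_n$ if $K_1$ is large. This proves (9).

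*Step 3: an exact formula.* On $\mathcal F$, $\hat\gamma$ solves (8) with $z=Z_n$. Conversely, let $x\in\Omega$, $\Delta_*(x)=0$ and $z\in\mathcal B_n$, and let $\gamma$ solve (8). The data $X=\Phi_{\theta,u}(x)$ then have estimates $\hat\theta=\theta$, $\hat v=v$ and $Z_n=z$. Up to null sets, this is a smooth one-to-one correspondence between $(X,u)$ and $(x,z)$.

To find its Jacobian, eliminate $v$ by means of $\bar k=0$. The volume element in the variables $(X,\theta,u)$ satisfies
$$
\mathrm dX\,\mathrm d\theta\,\mathrm du=\prod_{a,i}\det\nabla\Phi(x_{ai})\ \mathrm dx\,\mathrm d\theta\,\mathrm du.
$$
Divide it by $\mathrm d\Psi$ on the manifold $\Psi=0$. For fixed $X$, $v$ does not depend on $\theta$, so $\partial_\theta\Psi$ is block diagonal with blocks $-\bar D_a$. Therefore
$$
\frac{\mathrm dX\,\mathrm du}{\prod_a\det\bar D_a}=\prod_{a,i}\det\nabla\Phi(x_{ai})\ \frac{\mathrm dx\,\mathrm d\theta}{|\det\partial_u\Psi|},
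$$
where $\partial_u$ is taken at fixed $(x,\theta)$. Multiply by the density of $(X,u)$ and change from $\theta$ to $z$. For $A\subset\mathcal B_n$ we obtain
$$
\Pr(\mathcal F,Z_n\in A)=\int_A\mathrm E\big[\mathbf 1_\Omega\mathbf 1\{\Delta_*=0\}\,w(u/\varepsilon)\exp\{n\Lambda(\gamma)\}\,\mathcal J\big]\mathrm dz, \tag{10}
$$
$$
\mathcal J:=\frac{\prod_a\det\bar D_a(\gamma)}{|\det\partial_u\Psi|}\,\Big|\det\frac{\partial\theta}{\partial(\varepsilon z)}\Big|.
$$
In (10), and from now on, the $x_{ai}$ are independent with density $f$, and $\gamma$ is the solution of (8).

*Step 4: expansion of the integrand.* On $\Omega$, whenever $w(u/\varepsilon)\ne0$, we have $n\Lambda=O(\ln n)$ with a constant depending only on $K_1$ and $K_2$. The integrand is thus bounded by a fixed power of $n$. By Lemma 2 with $F=1$, all moments of $Q$ and $\Delta$ are bounded. We may therefore replace $\Omega$ by $\Omega':=\Omega\cap\{\|Q\|\le n^{1/10}\}$ at a cost $O(n^{-d})$, and (7) also holds for $\Omega'$.

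For large $N$, at the same cost, we may use the polynomial version of (8). Apart from the indicators, the integrand then has the form
$$
w(\varepsilon^{-1}\mathbf U)\exp(\varepsilon^{-2}\boldsymbol\Lambda)\,\mathbf J, \tag{11}
$$
where $\mathbf U,\boldsymbol\Lambda,\mathbf J$ are fixed smooth functions of $(\varepsilon z,\varepsilon S+\varepsilon^2Q,\Delta)$. In the first two arguments, $\mathbf U$ vanishes to first order and $\boldsymbol\Lambda$ to second order at the origin. Put $t_a:=p_a^{-1/2}H_\Delta^{-1}z_a$. By Step 1, the leading terms of $\varepsilon^{-1}\mathbf U$, $\varepsilon^{-2}\boldsymbol\Lambda$ and $\mathbf J$ are
$$
u^0(t,S),\qquad \Lambda^0(t,S),\qquad \prod_a\frac{\det\bar D_a(0)}{p_a^{d/2}\,|\det H_\Delta|\,\det J_1}.
$$

On $\Omega'$ we have $\varepsilon(1+\|z\|+\|S\|+\|Q\|)^3=O(n^{-1/5})$. Taylor's formula therefore turns (11) into
$$
\sum_{j<N}\varepsilon^jG_j(z,S,Q,\Delta)+O\big(n^{-N/5}\exp(\Lambda^0)\mathbf 1\{\|u^0\|\le2\}\big).
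$$
For large $N$ the remainder contributes $O(n^{-d})$ to (10). Each $G_j$, and each of its $\Delta$-derivatives, is a finite sum of products of a smooth function of $\Delta$, a monomial in $Q$ and an elementary function of $(t,S)$. Since $w$ is even, (11) is unchanged when $(\varepsilon,z,S)$ changes sign. Thus
$$
G_j(-z,-S,Q,\Delta)=(-1)^jG_j(z,S,Q,\Delta). \tag{12}
$$
The function $G_0$ does not involve $Q$. For fixed $\Delta$, Lemma 3 gives
$$
\mathrm EG_0(z,\xi,\Delta)=\prod_a\frac{\det\bar D_a(0)}{\det D}\,\phi_{H_\Delta BH_\Delta^\top}(z_a). \tag{13}
$$

*Step 5: taking expectations.* Let $\tilde G_j$ be the Taylor polynomial of $G_j$ in $\Delta$, of degree $2d-1$. Substituting $t$ for $z$ shows that, for $\|\Delta\|\le\eta$ and $|\beta|\le2d$,
$$
\int_{\mathcal B_n}|\partial_\Delta^\beta G_j|\,\mathrm dz\le F_n(S)(1+\|Q\|^2)^l.
$$
Here $l$ is an integer, and $F_n$ is the integral of a fixed non-negative elementary function over a ball $\|t\|\le\text{const}\cdot K_1\sqrt{\ln n}$. The integral form of Taylor's remainder then gives, on $\Omega'$,
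$$
\int_{\mathcal B_n}\big|\mathbf 1\{\Delta_*=0\}G_j-\tilde G_j\big|\,\mathrm dz\le\text{const}\cdot F_n(S)(1+\|Q\|^2)^l(\|\Delta\|^{2d}+\Delta_*). \tag{14}
$$

Integrals of a fixed elementary function over Borel subsets of such a ball satisfy the growth condition of Lemma 2, uniformly in the subset. By Lemma 3, their derivatives have bounded expectations at $\xi$. All products of singular statistics in (14) have weight at least $2d$. Lemma 2 shows that the expectation of the right-hand side is $O(n^{1-d})$.

By Hölder's inequality and the sub-Gaussian tails of $S^\ell$, the $L^2$ norm of $\int_{\mathcal B_n}|\tilde G_j|\,\mathrm dz$ is $O(n^{c})$, with $c$ depending only on $K_1$. By (7) we may now drop the indicator of $\Omega'$. Together with (9), this yields
$$
\Pr(Z_n\in A)=\sum_{j<N}\varepsilon^j\,\mathrm E\int_A\tilde G_j(z,S,Q,\Delta)\,\mathrm dz+O(n^{1-d}),
$$
uniformly in $A\subset\mathcal B_n$.

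Apply Lemma 2 to each monomial in $(Q,\Delta)$. By Lemma 3, each resulting term is an integral over $A$ of $\varphi$ times a polynomial not depending on $A$. The leading term is $\varphi$, by (13). The parity of $\pi_j$ follows from (12), Lemma 2(I) and the symmetry of $\xi$.

A logarithmic term exceeding $O(n^{1-d})$ can arise only from $\tilde G_0$, through monomials of weight $d$ in $(\bar D_a(0)-D,\bar R_a(0))$ for a single $a$. Let $\mathsf m$ be such a monomial. In polar coordinates, using $P(re,W)=P_e/r$ and $f(re)=f(0)+O(r)$, the constant of Lemma 2(II) becomes
$$
p_af(0)\,\frac{\ln n}{n^{d-1}}\int_{\|e\|=1}\mathsf m\big(P_e/p_a,\ P_e\otimes P_e\big)\,\mathrm de+O(n^{1-d}).
$$
Summing over these monomials extracts the coefficient of $\lambda^d$ from (13) along
$$
\bar D_a(0)=D+\lambda P_e/p_a,\qquad \bar R_a(0)=\lambda^2P_e\otimes P_e,
$$
with the other samples unperturbed. Along this curve $H_\Delta=H_{\lambda,e}$, and summing over $a$ gives (2).

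Finally, for large $K_1$, the law of $Z_n$ and every term of the expansion have total variation $O(n^{1-d})$ outside $\mathcal B_n$. This proves (3) for all Borel sets. □

### Proof of Theorem 2

If $H$ is constant, then $\varphi_{\lambda,e}=\varphi$. The determinants in (2) have degree $d-1$ in $\lambda$, because $P_e$ has rank $d-1$. This proves (I).

For (II), first take $H=\hat C^{-1/2}\hat D$, and put $N_e:=C^{-1/2}P_eD^{-1}C^{1/2}$. Then
$$
H_{\lambda,e}BH_{\lambda,e}^\top=(I_d+\lambda N_e)(I_d+\lambda N_e)^\top. \tag{15}
$$
It follows that $L/\varphi$ is a polynomial of degree at most $2d$, whose homogeneous part of degree $2d$ is
$$
\frac{f(0)}{d!}\int_{\|e\|=1}\Big(\sum_az_a^\top N_ez_a\Big)^d\mathrm de. \tag{16}
$$
Choose $y\ne0$ with $D^{-1}Cy=cy$, $c>0$. Set $z_1=C^{1/2}y$, and set the other blocks to zero. The sum in (16) is then $c\,y^\top P_ey$, which is positive unless $e$ is parallel to $y$. Hence $L\not\equiv0$.

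Any other square root differs by a smooth orthogonal factor on the left. To first order in $\lambda$, this conjugates (15) by a fixed orthogonal matrix, and so only rotates the blocks in (16). □

### Proof of Theorem 3

(I) Take $H=\hat C^{-1/2}\hat D$. Then $T_n=\|Z_n\|^2$ for $q=1$, and $T_n=\|Z_n\|^2-\|\sum_ap_a^{1/2}Z_{n,a}\|^2$ for $q\ge2$. The rejection region is symmetric, so the odd terms of (3) vanish. This gives the expansion.

Make an orthogonal transformation of the $q$ blocks and use (15). We obtain
$$
b(x)=f(0)\int_{\|e\|=1}[\lambda^d]\Big\{\sum_ap_a\det(I_d+\lambda N_e/p_a)\,F_e(\lambda,x)\Big\}\mathrm de, \tag{17}
$$
where
$$
F_e(\lambda,x):=\Pr\Big(\sum_{j=1}^\nu\|(I_d+\lambda N_e)\zeta_j\|^2>x\Big)
$$
and the $\zeta_j$ are independent standard normal vectors. Thus $b(x)$ is the integral over $(x,\infty)$ of $g$ times a polynomial of degree at most $d$. Its coefficient of degree $d$ is the average of (16), with $\nu$ blocks, over the unit sphere.

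This average is positive for even $d$, since (16) is then non-negative and not identically zero. If $W^{1/2}X$ is spherical, $C$ and $D$ are multiples of $W$. Then $N_e$ is positive-semidefinite, and the average is again positive.

(II) Let $d=2$, so that $N_e$ has rank one. Put
$$
\alpha_e:=\operatorname{tr}N_e=\operatorname{tr}(D^{-1}P_e),\qquad \beta_e:=\operatorname{tr}(N_eN_e^\top)=\operatorname{tr}(C^{-1}P_eBP_e).
$$
Then $\operatorname{tr}(N_e^2)=\alpha_e^2$, and the sum of determinants in (17) equals $1+q\lambda\alpha_e$.

The quadratic form in $F_e$ is distributed as $\chi^2_{2\nu}(1+s)$. Here $s=y^\top Gy$, the vector $y$ is uniform on the unit sphere of $\mathbb R^{2\nu}$ and independent of $\chi^2_{2\nu}$, and
$$
G=I_\nu\otimes\{\lambda(N_e+N_e^\top)+\lambda^2N_e^\top N_e\}.
$$
From $\mathrm Es=\operatorname{tr}G/(2\nu)$ and $\mathrm Es^2=\{(\operatorname{tr}G)^2+2\operatorname{tr}G^2\}/\{4\nu(\nu+1)\}$ we obtain
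$$
\mathrm Es=\lambda\alpha_e+\tfrac12\lambda^2\beta_e,\qquad \mathrm Es^2=\lambda^2\Big(\alpha_e^2+\frac{\beta_e}{\nu+1}\Big)+O(\lambda^3).
$$
Since $xg'(x)=(\nu-1-x/2)g(x)$, for small non-random $s$ we have
$$
\Pr\Big(\chi^2_{2\nu}>\frac x{1+s}\Big)=\Pr(\chi^2_{2\nu}>x)+xg(x)\Big\{s+\frac{x-2\nu-2}4s^2\Big\}+O(s^3).
$$
The coefficient of $\lambda^2$ in $(1+q\lambda\alpha_e)F_e(\lambda,x)$ is therefore $xg(x)\rho_e(x)$, where
$$
\rho_e(x):=\frac14\Big\{(x+4q-2\nu-2)\alpha_e^2+\frac{x\beta_e}{\nu+1}\Big\}.
$$
Integration over $e$ gives (4). It is positive because $4q-2\nu-2$ equals $0$ for $q=1$ and $2q$ otherwise. □

### Proof of Theorem 4

Put $x=x_\alpha$. The statistic $\hat\rho(x)$ is a smooth function of $(\hat D,\hat C,\hat R)$ and is linear in $\hat R$. Apply Theorem 1 with
$$
H=\{1+\hat\rho(x)\}^{-1/2}\hat C^{-1/2}\hat D.
$$
The term of order $n^{-1/2}$ vanishes by parity. Along the curve $(D+\lambda P_e,C,\lambda^2P_e\otimes P_e)$, the correction equals $\lambda^2\rho_e(x)+O(\lambda^3)$. In (17), $F_e(\lambda,x)$ is therefore replaced by
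$$
F_e(\lambda,x)-\lambda^2xg(x)\rho_e(x)+O(\lambda^3).
$$
By the preceding proof, the coefficient of $\lambda^2$ is now zero for every $e$. The logarithmic term disappears, and the remainder is $O(1/n)$. □
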